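# THE COMPLEXITY OF MATRIX-FREE LOCAL MINIMIZATION FOR EQUALITY CONSTRAINED PROBLEMS WITH RANK-DEFICIENT JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of matrix-free optimization depends on the rank deficiency of the constraint Jacobian. The goal is an approximate local minimizer of the $\ell_2$ penalty function with a fixed penalty parameter, in a sense that reduces to $(\epsilon,\sqrt\epsilon)$-second-order stationarity when there are no constraints. We assume bounded data, Lipschitz second derivatives, and that all but $m$ singular values of the Jacobian stay away from zero. The number of constraints is arbitrary. For each fixed $m\ge1$, we give a randomized algorithm that uses $\tilde O(\epsilon^{-(6+m)/4})$ evaluations and matrix-vector products, with logarithmic dependence on the dimension. We then prove that no randomized algorithm attains a smaller exponent, even in dimension polynomial in $1/\epsilon$.

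**Key words.** constrained optimization, matrix-free methods, rank deficiency, second-order optimality, oracle complexity

**AMS subject classifications.** 65K05, 68Q17, 90C26, 90C30, 90C60

## 1. Introduction

In many large applications of the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\qquad c:\mathbb R^n\to\mathbb R^t, \tag{1.1}$$

the gradient $g$ of $f$ is available, but the Jacobian $A$ of $c$ and the Hessians can only be applied to vectors. Curtis, Nocedal, and Wächter [12] showed that such problems can be treated without factorizations or inertia information, even when $A$ loses rank. Their method reduces the penalty function

$$\phi(x)\triangleq f(x)+\pi\|c(x)\|. \tag{1.2}$$

It drives $A^Tc$ to zero, and it attains dual feasibility if $\pi$ remains bounded.

At a rank-deficient point, these conclusions say little about minimality, and an inertia test does not fill the gap. Take $f(x)=-\|x\|^2$ on $\mathbb R^2$ and $\pi=1$. If $c(x)=(2x_1^2-2x_2^2,\,4x_1x_2)$, then $\phi(x)=\|x\|^2$ and the origin is the solution. If the first constraint is deleted, then the origin maximizes $f$ on the feasible set. In both cases the origin is a KKT point, and no multiplier makes the Hessian of the Lagrangian positive semidefinite on the null space of $A$.

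We therefore ask for minimality directly. Given a constant $\Lambda$, we call $x$ an *$\epsilon$-minimizer* if

$$\phi(x+d)\ge\phi(x)-\epsilon^{3/2}-\Lambda\|d\|^3\quad\text{for all } d\in\mathbb R^n. \tag{1.3}$$

Without constraints, and for large enough $\Lambda$, this is equivalent up to constants to the conditions $\|g\|\le\epsilon$ and $\nabla^2f\succeq-\sqrt\epsilon I$ of Nesterov and Polyak [19].

With constraints, let $x_*$ be a limit of $\epsilon$-minimizers as $\epsilon\to0$. If $x_*$ is feasible, then it solves (1.1) with $f$ replaced by $f+\Lambda\|\cdot-x_*\|^3$. Hence it satisfies *every* necessary condition for $C^2$ problems that involves only first and second derivatives at $x_*$, including those for abnormal problems [3]. If $x_*$ is infeasible, then $\|A^Tc\|/\|c\|=\|g\|/\pi$ there, so for large $\pi$ it is nearly an infeasible stationary point.

The goal of this paper is to find the cost of (1.3) when the Jacobian loses at most $m$ ranks. Under Assumption 3.1, and for fixed $\pi$ and $m\ge1$, the optimal number of evaluations and products is

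$$\epsilon^{-(6+m)/4+o(1)},$$

up to a factor $\log n$ (Theorems 3.2 and 4.1). One lost rank can thus be handled at the rate $\tilde O(\epsilon^{-7/4})$ known for unconstrained problems [1, 9]. Each further lost rank costs a factor $\epsilon^{-1/4}$. The number of constraints does not affect the exponent.

Later work in the line of [12], such as [5], concerns first-order measures. Second-order complexity results for (1.1), such as [22], test the Hessian of the Lagrangian for a single multiplier. Cartis, Gould, and Toint [11] bound the evaluations needed for approximate minimizers of composite functions, in a sense close to (1.3), but do not count the cost of minimizing their models globally. For individual quadratic subproblems, matrix-free global methods are known when there is hidden convexity [15, 16]. With explicit matrices, any fixed number of quadratic constraints can be handled in polynomial time [4, 6]. We know of no published bound on the products needed for (1.3) in terms of the rank deficiency.

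We present the algorithm in §2 and analyze it in §3. The lower bound is proved in §4, and §5 contains closing remarks.

*Notation.* Norms are Euclidean or induced, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric $M$ we write $M[z]\triangleq z^TMz$. Its $j$th largest eigenvalue is $\mu_j(M)$, and that of its compression to a subspace $V$ is $\mu_j(M;V)$. The constant $C$ may change from line to line. We absorb $\pi$ into $c$, so that $\pi=1$.

## 2. A Matrix-Free Subspace Method

Fix an iterate $x$ and a radius $\delta\in(0,1]$, and suppose that $AA^T$ has at most $m$ eigenvalues below $\sigma^2$. The step computation has two stages. The first produces a model with only $m+1$ quadratic forms. The second finds a small subspace on which this nonconvex model can be minimized globally.

We begin by computing orthonormal vectors $Y=[y_1,\dots,y_m]$ such that $AA^T\succeq\frac12\sigma^2I$ on $\operatorname{range}(Y)^\perp$. (If $t\le m$, we take $Y=I$ and let the missing forms below be zero.) Let $R$ be the pseudoinverse of $(I-YY^T)A$. A step $d$ is followed by the usual second-order correction, which gives

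$$x^+(d)\triangleq x+d-R\big(c(x+d)-c-Ad\big).$$

Define $\lambda_0=R^Tg$ and $\lambda_i=R^TA^Ty_i$, and set

$$W_0=\tfrac12\nabla^2(f-\lambda_0^Tc)(x),\qquad W_i=\tfrac12\nabla^2\big((y_i-\lambda_i)^Tc\big)(x),\quad 1\le i\le m.$$

Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{c,y_1,\dots,y_m,\lambda_0,\dots,\lambda_m\}$. Put $P=R\Pi A$ and $\nu=\|c\|+\delta$. For a constant $C_0$, let $\alpha=\nu$ if $\nu>C_0\delta$, and $\alpha=0$ otherwise. We consider steps $d(u)\triangleq(I-P+\alpha P)u$ and the model

$$\psi(u)\triangleq f+g^Tu+B_0[u]+\Big\|c+(I-\Pi)Au+\sum_{i=1}^m y_iB_i[u]\Big\|, \tag{2.1}$$

where

$$B_0[u]=W_0[d(u)]+\frac{\alpha^2}{2\nu}\|\Pi Au\|^2,\qquad B_i[u]=W_i[d(u)].$$

The linear terms in (2.1) depend only on the projection of $u$ onto $S\triangleq\operatorname{span}\{g\}+A^T\operatorname{range}(I-\Pi)$, which has dimension at most $2m+3$.

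In the second stage we construct a subspace $U$ with the following property; see §3.2.

**Subspace condition.** *For every $u\in\mathbb R^n$ there is $u'\in U$ with*

$$u'-u\perp S,\qquad \|u'\|\le C\|u\|,\qquad |B_i[u']-B_i[u]|\le C\delta\|u\|^2\quad(0\le i\le m). \tag{2.2}$$

The complete method is as follows. Its constants are chosen in §3.

```
Algorithm SLM: Subspace Local Minimization
repeat
    for δ = 1, 1/2, 1/4, ..., δ_min
        Form the model (2.1) at x and a subspace U satisfying (2.2)
        Minimize ψ over {u ∈ U : ‖u‖ ≤ C₁δ} to accuracy δ³
        Evaluate φ at the trial point x⁺(d(u))
    endfor
    if a trial point reduces φ by at least ε^(3/2)/2, then move to it
    else return x
endrepeat
```

Once the $B_i$ have been compressed to $U$, the minimization needs no further products. It can be written with $O(m)$ quadratic constraints, so the method of [6] applies to it.

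## 3. Algorithm Analysis

We work in the following setting, in which the bounds have been normalized to one.

**Assumption 3.1.** *The second derivatives of $f$ and $c$ are bounded by one and Lipschitz continuous with constant one on $\mathbb R^n$, and $\phi(x_0)-\inf\phi\le1$. Wherever $\phi(x)\le\phi(x_0)$, we have $\|g\|,\|c\|,\|A\|\le1$, and $AA^T$ has at most $m$ eigenvalues below $\sigma^2$.*

A *query* specifies $(x,v,\lambda)$ and returns $f$, $c$, $g$, $Av$, $A^T\lambda$, $\nabla^2f\,v$, and $\nabla^2(\lambda^Tc)v$ at $x$. We assume exact arithmetic and count only queries. In this section, constants depend only on $m$ and $\sigma$. The notation $\tilde O$ hides a power of the logarithm of the accuracy and a factor $\log(2n/\beta)$, where $\beta$ is the failure probability.

**Theorem 3.2.** *Fix $m\ge1$ and $\sigma>0$. There is $\Lambda_0$ such that, under Assumption 3.1, for every $\Lambda\ge\Lambda_0$ and $\epsilon\in(0,\frac12)$, Algorithm SLM returns an $\epsilon$-minimizer with probability at least $1-\beta$ after $\tilde O(\epsilon^{-(6+m)/4})$ queries.*

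We prove the theorem through a sequence of lemmas. The first is the standard gap-free estimate for the block Lanczos method; cf. [18].

**Lemma 3.3.** *Let $B$ be symmetric with $\|B\|\le C$, and let $q$ be fixed. With $\tilde O(\delta^{-1/2})$ products one finds, with probability at least $1-\beta$, a $q$-dimensional subspace $V$ such that $\mu_j(B;V)\ge\mu_j(B)-\delta$ for $j\le q$. In that case $B\preceq(\mu_{q+1}(B)+q\delta)I$ on $V^\perp$.*

*Proof.* Start from $q$ Gaussian vectors, and let $\Omega_j$ contain the first $j$ of them. With the required probability, for each $j$, both $\|\Omega_j\|$ and the norm of the inverse of its projection onto the top $j$ eigenvectors are polynomial in $n/\beta$. A Chebyshev polynomial $T$ of degree $l$ is bounded by one on $[-\|B\|,\mu_j-\delta/2]$ and exceeds $\frac12e^{l\sqrt\delta/C}$ above $\mu_j$. For $l=\tilde O(\delta^{-1/2})$, all Rayleigh quotients on the range of $T(B)\Omega_j$ therefore exceed $\mu_j-\delta$. Let $V$ be spanned by the top $q$ Ritz vectors. The last claim is Ky Fan's trace inequality on $V+\operatorname{span}\{w\}$ for $w\perp V$. □

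Applied to $-AA^T$ with $q=m$ and accuracy $\sigma^2/(2m)$, this lemma produces $Y$.

### 3.1. Accuracy of the Model

We apply $R$ through a fixed polynomial approximation of degree $O(\log(2/\delta))$ and error $O(\delta^4)$. This perturbs the identities below by $O(\delta^4)$ and leaves all estimates intact, so we treat $R$ as exact. The norms of the $B_i$ are bounded independently of $C_0$.

**Lemma 3.4.** *There is $C$ such that the following hold if $C_1\ge C$ and $C_0$ is large enough in terms of $C_1$.*

(a) *If $\|u\|\le C_1\delta$, then $\phi(x^+(d(u)))=\psi(u)+O(\delta^3)$.*

(b) *If $\|p\|\le\delta$, then some $u$ with $\|u\|\le C\delta$ has $\psi(u)\le\phi(x+p)+O(\delta^3)$.*

*Proof.* Since $(I-YY^T)(I-AR)=0$, Taylor's theorem gives $\phi(x^+(d))=\hat\psi(d)+O(\delta^3)$ for $\|d\|=O(\delta)$, where

$$\hat\psi(d)=f+g^Td+W_0[d]+\sqrt{a(d)^2+\|\Pi Ad\|^2},\qquad a(d)=\Big\|c+(I-\Pi)Ad+\sum_iy_iW_i[d]\Big\|.$$

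The definition of $\Pi$ yields $g^TP=0$, $AP=\Pi A$, and $P^2=P$. Thus $d=d(u)$ satisfies

$$g^Td=g^Tu,\qquad (I-\Pi)Ad=(I-\Pi)Au,\qquad \Pi Ad=\alpha\Pi Au.$$

If $\alpha=0$, then $\hat\psi(d)=\psi(u)$. If $\alpha=\nu$, then $\|\Pi Ad\|=O(\nu\delta)$ and $a(d)=\nu+O(\delta)$. For large $C_0$ the square root then equals

$$a(d)+\frac{\|\Pi Ad\|^2}{2\nu}\big(1+O(\delta/\nu)\big),$$

so $\hat\psi(d)=\psi(u)+O(\delta^3)$. This proves (a).

For (b), the vector $d=p+\frac12R\,c''(x)(p,p)$ satisfies $x^+(d)=x+p+O(\delta^3)$. Let $d^\circ=d-Pd$. Since $\|Pd\|\le C\|\Pi Ad\|$ and the square root is at most $C\nu$,

$$\hat\psi(d^\circ)\le\hat\psi(d)+C\delta\|\Pi Ad\|-\frac{\|\Pi Ad\|^2}{C\nu}. \tag{3.1}$$

If $\alpha=0$, the right side is at most $\hat\psi(d)+O(\delta^3)$, and we take $u=d^\circ$. We make the same choice if $\hat\psi(d^\circ)\le\hat\psi(d)$. In the remaining case, (3.1) gives $\|\Pi Ad\|\le C\nu\delta$. Then $u=d^\circ+Pd/\nu$ has norm at most $C\delta$ and satisfies $d(u)=d$. □

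### 3.2. Construction of the Subspace

Scale the forms so that $\|B_i\|\le1$, and put $q=m+3$ and $q'=(m+1)(q-1)+1$. If $\dim S^\perp\le q'$, we take $U=\mathbb R^n$. Otherwise, for $\theta\in\mathbb R^{m+1}$, let $B(\theta)$ be the compression of $\sum_i\theta_iB_i$ to $S^\perp$. Complements of subspaces of $S^\perp$ are taken within $S^\perp$.

We first cover the multipliers for which $B(\theta)$ has few positive eigenvalues. This set is not convex, but the polytope approximation argument of Bronshtein and Ivanov [8] can be adapted to it.

**Lemma 3.5.** *With $\tilde O(\delta^{-m/2})$ products one finds, with probability at least $1-\beta$, a subspace $U_0\subset S^\perp$ and $\tilde O(\delta^{-(m-1)/2})$ polytopes, called cells, with these properties.*

(a) *Every $\theta\in[-1,1]^{m+1}$ with $\mu_q(B(\theta);U_0)\le\delta$ lies in a cell.*

(b) *Each cell has $O(1)$ vertices, of bounded norm, and a subspace $V\subset U_0$ of dimension $O(1)$ such that $B(\theta)\preceq C\delta I$ on $V^\perp$ throughout the cell.*

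*Proof.* One cell is $[-\delta,\delta]^{m+1}$, with $V=\{0\}$. Any other $\theta$ in (a) can be scaled by a factor in $[1,2]$ onto a facet of a cube $[-2^{-l},2^{-l}]^{m+1}$ with $\delta\le2^{-l}\le1$. It suffices to cover, on each such facet, the *target* points at which $\mu_q(B(\theta);U_0)\le2\delta$, and then to add the origin as a vertex of each cell. Identify the hyperplane of the facet with $\mathbb R^m$, so that the facet lies in $[-1,1]^m$.

*A separation test.* To test $\theta\in[-2,2]^m$, use Lemma 3.3 to compute $V_\theta$ of dimension $q'$. The space $U_0$ will be the sum of all the $V_\theta$. Accept $\theta$ if $\mu_{q'}(B(\theta);V_\theta)\le3\delta$. In that case $B(\theta)\preceq(q'+4)\delta I$ on $V_\theta^\perp$.

A rejected point lies outside the compact convex set

$$\mathcal K_\theta=\operatorname{conv}\{\theta'\in[-2,2]^m:\ \mu_q(B(\theta');V_\theta)\le3\delta\}.$$

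Otherwise, Carathéodory's theorem would give a subspace of $V_\theta$, of codimension at most $(m+1)(q-1)$, on which $B(\theta)\preceq3\delta I$. We can thus separate $\theta$ from $\mathcal K_\theta$ using only the compressions of the $B_i$ to $V_\theta$. Since $V_\theta\subset U_0$, the set $\mathcal K_\theta$ contains the ball of radius $\delta/\sqrt m$ about every target point.

*An approximating polytope.* Triangulate the boundary of $[-8,8]^m$ into $O(\delta^{-(m-1)/2})$ simplices of diameter at most $\sqrt\delta$. For each vertex $z$, apply $O(\log(2/\delta))$ steps of the ellipsoid method (bisection if $m=1$) to minimize $\|\cdot-z\|$ over $[-2,2]^m$. Use objective cuts at accepted points and separating cuts elsewhere.

By the decrease in volume, some point of the ball about any target $\theta$ is cut off, necessarily by an objective cut. The convex hull $\mathcal P$ of the accepted points therefore satisfies

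$$\operatorname{dist}(z,\mathcal P)\le\|z-\theta\|+\delta. \tag{3.2}$$

Suppose $D=\operatorname{dist}(\theta,\mathcal P)>0$, and let $e$ be the unit vector from the projection of $\theta$ toward $\theta$. Take a vertex $z$ within $\sqrt\delta$ of the point where the ray $\theta+\mathbb R_+e$ leaves the cube. Then

$$\operatorname{dist}(z,\mathcal P)\ge e^T(z-\theta)+D\ge\|z-\theta\|-\delta+D.$$

With (3.2), this gives $D\le2\delta$.

*The cells.* If $\mathcal P$ is empty, there are no targets. Otherwise, let $p(z)$ be the projection of a boundary point $z$ onto the closed $4\delta$-neighborhood of $\mathcal P$, and let $e(z)$ be the direction of $z-p(z)$. Both maps are nonexpansive. Let $\bar p$ interpolate $p$ linearly on the triangulation. If $z'$ is a vertex of a simplex containing $z$, then

$$e(z)^T(p(z)-p(z'))\le(e(z)-e(z'))^T(p(z)-p(z'))\le\delta.$$

For a target $\theta$ it follows that $e(z)^T(\bar p(z)-\theta)\ge\delta$. Also $e(z)^T(z-\theta)>0$. Hence $\bar p$ is homotopic to the inclusion in $\mathbb R^m\setminus\{\theta\}$, and every continuous extension of $\bar p$ to the solid cube takes the value $\theta$.

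Extend $\bar p$ by coning to one accepted point. The image simplices cover the targets. Each of their vertices is within $4\delta$ of a convex combination of $m+1$ accepted points, and summing the corresponding spaces $V_\theta$ gives (b). □

Next we solve a family of linear systems for a whole cell at once. The logarithmic grid comes from reduced basis methods [17]; see [21] for related subspace techniques for eigenvalues.

**Lemma 3.6.** *Let $k$ be fixed, let $\frac12\delta I\preceq H_j\preceq CI$ for $j\le k$, and let $\|b\|\le1$. With $\tilde O(\delta^{-1/2})$ products one finds a subspace of polylogarithmic dimension that contains a vector within $\delta_1$ of $H(w)^{-1}b$ for every convex combination $H(w)=\sum_jw_jH_j$. Here $\delta_1$ is any fixed multiple of $\delta$.*

*Proof.* Round each $w_j$ up to a number $\bar w_j$ in $\{1,\frac12,\dots,2^{-\lceil\log_2(1/\delta)\rceil}\}$. Then $H(w)\preceq H(\bar w)\preceq C'H(w)$. A polynomial of degree $O(\delta^{-1/2})$ in $H(\bar w)$ gives a matrix $X$ with $\frac12H(\bar w)^{-1}\preceq X\preceq H(\bar w)^{-1}$. The iteration

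$$z_0=0,\qquad z_{l+1}=z_l+X(b-H(w)z_l)$$

contracts the error in the $H(w)$-norm by the factor $1-1/(2C')$, so logarithmically many steps suffice. For fixed $\bar w$, the iterate $z_l$ is a polynomial in $w$ with at most $(l+1)^k$ vector coefficients. Compute these by the recurrence, for every $\bar w$ that occurs, and take their span. □

The following lemma turns spectral information into a statement about nonconvex quadratic systems. The principle that the inertia of a pencil controls such systems and their hyperplane sections is developed by Agrachev and Lerario [2]. We need a quantitative version, which we prove directly.

**Lemma 3.7.** *Let the symmetric matrix $M(\theta)$ depend affinely on $\theta\in\Theta=[-1,1]^k$, and let $z_*\neq0$ satisfy $M(\theta)[z_*]\ge0$ on $\Theta$. Let $\eta>0$, and let $Z$ be a subspace of dimension at least $k+2$. Suppose that each $\theta\in\Theta$ satisfies one of the following.*

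(a) *$\mu_{k+2}(M(\theta);Z)>-\eta$.*

(b) *For some $\tau\in(0,\eta)$, the form $M(\theta)+\tau I$ is nonsingular on $Z$ and on $Z+\operatorname{span}\{z_*\}$, with equally many positive eigenvalues on both.*

*Then, for every continuous map $\theta(\cdot)$ from the unit sphere of $Z$ to $\Theta$, some unit $z\in Z$ has $M(\theta(z))[z]\ge-\eta$.*

*Proof.* Suppose not. Then $z_*\notin Z$. Let $\varpi$ be the projection of $Z+\operatorname{span}\{z_*\}$ onto $Z$ along $z_*$.

Where (b) holds, let $e_\tau(\theta)\in z_*+Z$ be orthogonal to $Z$ with respect to $M(\theta)+\tau I$. By the inertia assumption, the Schur complement $s_\tau=(M(\theta)+\tau I)[e_\tau]$ is negative.

Condition (a), and condition (b) for fixed $\tau$, define relatively open semialgebraic subsets of $\Theta$. By compactness, $\Theta$ is covered by the set for (a) and the sets for finitely many shifts $\tau_1>\dots>\tau_l$. Choose continuous semialgebraic functions $\chi_0,\dots,\chi_l\ge0$, supported in these sets, with positive sum.

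Let $N(\theta)\succeq0$ be the negative part of the compression of $M(\theta)+\eta I$ to $Z$. For unit $z\in Z$, put $\theta=\theta(z)$ and $\tilde z=N(\theta)z$. Our supposition gives $(M(\theta)+\eta I)[\tilde z]<0$, and the segment from $z$ to $\tilde z$ avoids zero.

We claim that $M(\theta)$ is negative on every nontrivial nonnegative combination of $\tilde z$ and those $e_{\tau_j}$ with $\chi_j(\theta)>0$. Add the terms in order of decreasing shift. If the partial sum $y$ lies in $az_*+Z$ with $a\ge0$, and $\chi>0$, then

$$(M+\tau_jI)[y+\chi e_{\tau_j}]=(M+\tau_jI)[y]+(2a\chi+\chi^2)s_{\tau_j}<0,$$

because the first term is nonpositive by induction. This proves the claim. In particular, no such combination is a multiple of $z_*$.

It follows that

$$\Psi(z)=\varpi\Big(\chi_0(\theta)\tilde z+\sum_{j\ge1}\chi_j(\theta)e_{\tau_j}(\theta)\Big)$$

is homotopic, within $Z\setminus\{0\}$, to the inclusion of the sphere. Hence $\Psi/\|\Psi\|$ is surjective.

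On the other hand, $\Psi(z)$ lies in

$$\operatorname{range}\big(\chi_0(\theta)N(\theta)\big)+\operatorname{span}\Big\{\varpi\sum_{j\ge1}\chi_j(\theta)e_{\tau_j}(\theta)\Big\}.$$

By (a), this subspace has dimension at most $\dim Z-k-1$. The union of these subspaces over $\theta\in\Theta$ is a semialgebraic cone of dimension at most $\dim Z-1$. This contradicts surjectivity. □

**Lemma 3.8.** *With probability at least $1-\beta$, a subspace of dimension $\tilde O(\delta^{-(m-1)/2})$ satisfying (2.2) can be found with $\tilde O(\delta^{-m/2})$ products.*

*Proof.* Let $C_3\ge1$ be the constant in Lemma 3.5(b), and put $\omega=2C_3\delta$. For each cell, apply Lemma 3.6 on $V^\perp$ to the matrices $\ell I-B(\theta)$, where $\theta$ is a vertex and $\ell$ is either $3\omega/4$ or a sufficiently large constant. As right-hand sides, use an orthonormal basis of the projection of $\sum_iB_i(S+V)$ onto $V^\perp$. Let $U_1$ be the sum of $U_0$ and the resulting spaces, and set $U=S+U_1$.

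By homogeneity, consider a unit vector $u=u_0+w_*$ with $u_0\in S$ and $w_*\perp S$. For $z=(s,w)\in\mathbb R\times S^\perp$, define

$$Q_i(z)=B_i[su_0+w]-s^2B_i[u],\qquad M(\theta)[z]=\sum_{i=0}^m\theta_iQ_i(z)+\omega(s^2-\|w\|^2).$$

We apply Lemma 3.7 with $k=m+1$, $z_*=(1,w_*)$, $Z=\mathbb R\times U_1$, and $\eta=\omega-\delta$. If $\theta$ lies in no cell, then alternative (a) holds by Lemma 3.5(a).

If $\theta$ lies in a cell, then $M(\theta)\preceq-\frac12\omega I$ on $\{0\}\times V^\perp$. Thus only $O(1)$ eigenvalues $\mu$ are at least $-\omega/4$. The $V^\perp$-component of a corresponding unit eigenvector solves a system with matrix $(\mu+\omega)I-B(\theta)$ on $V^\perp$. This matrix is a convex combination of those treated above, and the right-hand side is bounded and lies in the span of those used above. Each such eigenvector is therefore within $C\delta_1$ of $Z$, and

$$\mu_j(M(\theta);Z)\ge\mu_j(M(\theta))-C\delta_1\quad\text{whenever }\mu_j(M(\theta))\ge-\omega/4.$$

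If $\delta_1/\delta$ is a small enough constant, some $-\tau\in(-\omega/4,0)$ lies outside all the intervals $[\mu_j-C\delta_1,\mu_j]$. By interlacing, alternative (b) holds for this $\tau$.

Now let $\theta_i(z)$ be the projection of $-Q_i(z)/\omega$ onto $[-1,1]$. Lemma 3.7 yields a unit vector $(s,w)\in Z$ with

$$2\omega s^2\ge\delta+\sum_i\min\{|Q_i|,\,Q_i^2/\omega\}.$$

Hence $s^2\ge1/(4C_3)$ and $|Q_i|\le2\omega$. The vector $u'=u_0+w/s$ satisfies (2.2). □

*Proof of Theorem 3.2.* Choose $C_1$ larger than the product of the constants in Lemma 3.4 and (2.2), and then choose $C_0$ as in Lemma 3.4. By Lemmas 3.4 and 3.8, there is $C_2\ge1$ such that the trial point for the radius $\delta$ has penalty value at most

$$\min_{\|p\|\le\delta}\phi(x+p)+C_2\delta^3.$$

Let $\delta_{\min}$ be the largest power of $\frac12$ with $C_2\delta_{\min}^3\le\frac12\epsilon^{3/2}$, and put $\Lambda_0=8C_2$.

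Suppose the algorithm stops at $x$. For $\|d\|\le1$, take the smallest radius used that is at least $\|d\|$. It is at most $\max\{2\|d\|,\delta_{\min}\}$, and (1.3) follows. For $\|d\|>1$, (1.3) follows from $\phi(x)-\inf\phi\le1$.

There are at most $2\epsilon^{-3/2}+1$ iterations, and each uses $\tilde O(\delta_{\min}^{-m/2})=\tilde O(\epsilon^{-m/4})$ queries. Lemma 3.3 is invoked polynomially many times in $1/\epsilon$, so a union bound costs only a logarithmic factor. □

## 4. A Lower Bound

Consecutive Hessians may differ by only $O(\sqrt\epsilon)$, so one might hope to spread the cost of one subspace over many iterations. In the worst case this is impossible.

**Theorem 4.1.** *Fix $m\ge1$, $\Lambda\ge1$, and $\eta>0$. For all sufficiently small $\epsilon$ there is a dimension $n\le\epsilon^{-O(1)}$ with the following property. Every randomized algorithm that makes at most $\epsilon^{-(6+m)/4+\eta}$ queries fails to return an $\epsilon$-minimizer, with probability greater than $\frac12$, on some problem with $n$ variables and $m$ constraints that satisfies Assumption 3.1.*

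We hide many descent directions in one random quadratic problem and force the algorithm to find them in succession. We use the ideas of planted directions [20], conditioning of Wishart matrices [7], and hidden chains [10].

Fix an integer $r\ge m+20$. Constants may now depend on $m$, $r$, and $\Lambda$. For a large integer $L$, put

$$T=L^6,\qquad J=\lceil L^{(m+20)/r}\rceil,\qquad k=m-1+r.$$

The block size $b$ is a sufficiently large fixed power of $L$, chosen last. Bounds written $L^{O(1)}$ do not depend on $b$. A quantity is *negligible* if it is at most $L^{O(1)}b^{-1/4}$.

### 4.1. The Quadratic Problem

Split a space $\mathbb R^{n'}$ into a common block of size $n_0=(L-2k)b$ and blocks $(\alpha,j)$ of size $2b$. Here $1\le j\le L$ for $1\le\alpha<m$, and $1\le j\le J$ for $m\le\alpha\le k$. The block projectors are $\Pi_0$ and $\Pi_{\alpha j}$. Let $D=\Pi_0+L^{-1/2}(I-\Pi_0)$.

A *label* $a=(a_1,\dots,a_k)$ selects one block for each $\alpha$, and its last $r$ entries are its *pointer*. The selected blocks and the common block span a space $\mathcal E_a$ of dimension $Lb$.

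For $1\le i\le T$, independently choose a uniform label $a^i$ and a standard Gaussian vector $\zeta_i\in\mathcal E_{a^i}$. Let $\Gamma$ be a standard Gaussian matrix with $p=(L+1)b$ rows and $n'$ columns, and set

$$v_i=\frac{L^2\zeta_i}{\sqrt{Lb}},\qquad u_i=\frac{D^{-1}\zeta_i}{\|D^{-1}\zeta_i\|},\qquad G=\Gamma\Big(I+\sum_iv_iv_i^T\Big)^{-1/2}.$$

The variable is $x=(h,s,\xi)$, with $h\in\mathbb R$, $s\in\mathbb R^{m-1}$, and $\xi=(\xi_0,\dots,\xi_\ell)$. Here $\ell=\lceil2\log_2L\rceil$ and $\xi_l\in\mathbb R^{n'}\otimes(\mathbb R^{m-1})^{\otimes l}$. We write $\xi_1=\sum_\alpha\xi_{1,\alpha}\otimes e_\alpha$ and $\xi_{\ell+1}=0$. With $\sigma_j=j/(2mL)$, define

$$\mathcal N=\sum_ll\|\xi_l\|^2,\qquad K_\alpha=\sum_l(l+1)\langle\xi_{l+1},\xi_l\otimes e_\alpha\rangle\quad(\alpha<m),$$

$$f_0(x)=\mathcal N-\|s\|^2+\frac1p\|GD\xi_0\|^2+\sum_{\alpha<m}\sum_j\|\Pi_{\alpha j}(\xi_{1,\alpha}-\sigma_j\xi_0)\|^2,$$

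$$\hat c(x)=4(c_0,c'),\qquad c_0=h^2-\|s\|^2-\|\xi\|^2,\qquad c'=hs-K.$$

There are $m$ constraints. Finally, put

$$V_i(x)=J\sum_{\alpha\ge m}\sum_{j\ne a^i_\alpha}\|\Pi_{\alpha j}\xi_0\|^2,\qquad E_i(x)=L^2\big(f_0(x)+\|\hat c(x)\|\big)+V_i(x).$$

The form $V_i$ depends only on the pointer of $a^i$, and $E_i$ is homogeneous of degree two.

**Lemma 4.2.** *We have $f_0+\|\hat c\|\ge0$. With probability at least $0.99$, the second derivatives of $f_0$ and $\hat c$ are $O(\log L)$, we have $\sum_iu_iu_i^T\preceq2I$, and the following hold for all $i$, with $\gamma=1/(C\log^3L)$.*

(a) *Some unit vector $x_i$ has $E_i(x_i)\le\gamma/2$.*

(b) *For every $x$, $E_i(x)+(u_i^T\xi_0)^2\ge3\gamma\|x\|^2$.*

*Proof.* We use three standard estimates for a $p'\times q'$ standard Gaussian matrix $\Gamma'$ [13, 14].

- For $p'\ge q'$, its singular values lie within $\sqrt{q'}+\tau$ of $\sqrt{p'}$, except with probability $2e^{-\tau^2/2}$.
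- For $p'\ge q'+2$, $\mathbb E\|\Gamma'^+\|_F^2=q'/(p'-q'-1)$.
- For fixed $X$ and $\Omega$, except with probability $e^{-\tau^2/2}$,

$$\|X\Gamma'\Omega\|\le\|X\|_F\|\Omega\|+\|X\|(\|\Omega\|_F+\tau\|\Omega\|). \tag{4.1}$$

The first gives $\|G\|^2\le\|\Gamma\|^2\le Cp$, and hence the derivative bounds. With probability tending to one, the pointers are distinct, each $u_i$ has norm at least $1/C$ on each selected block, and distinct $u_i$ have negligible inner products on every block. In particular, $\sum_iu_iu_i^T\preceq2I$.

*Nonnegativity.* Let $\bar s$ minimize $\|s-h\bar s\|$ over the unit ball. Then $\|s-h\bar s\|^2\le|c_0|$. Expanding squares gives

$$\Delta\triangleq\sum_{l=0}^\ell(l+1)\|\xi_{l+1}-\xi_l\otimes\bar s\|^2=(1+\|\bar s\|^2)(\mathcal N-\|s\|^2)+\|s-h\bar s\|^2+2\bar s^Tc'-\|\bar s\|^2c_0.$$

The last three terms sum to at most $\frac34\|\hat c\|$. Therefore

$$\mathcal N-\|s\|^2+\|\hat c\|\ge\tfrac12\Delta+\tfrac14\|\hat c\|. \tag{4.2}$$

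*Part (a).* Take $h=1$, $s_\alpha=\sigma_{a^i_\alpha}$, and $\xi_l=(1-\|s\|^2)u_i\otimes s^{\otimes l}$. Since $\|s\|\le\frac12$, summing geometric series gives $\mathcal N\le\|s\|^2$ and $\|\hat c\|=O(\ell4^{-\ell})$. The last sum in $f_0$ and the form $V_i$ vanish, and $\|GDu_i\|\le\|\Gamma\|/\|v_i\|\le C\sqrt p/L^2$. Thus $E_i=O(L^{-2}\log L)$, and normalizing $x$ proves (a).

*Part (b).* Write $E=E_i(x)$. For $\alpha<m$, call the block $(\alpha,j_\alpha)$ *near*, where $\sigma_{j_\alpha}$ is closest to $\bar s_\alpha$. For $\alpha\ge m$, the near block is $(\alpha,a^i_\alpha)$. The other blocks $(\alpha,j)$ are *far*.

Let $\Omega$ be diagonal on the far blocks, with entries $1/|j-j_\alpha|$ for $\alpha<m$ and $J^{-1/2}$ otherwise. Then $\|\Omega\|\le1$ and $\|\Omega\|_F^2\le Cb$. By (4.2), the far part $\xi_{\rm far}$ of $\xi_0$ and the residual $\rho=GD\xi_0$ satisfy

$$\|\Omega^{-1}\xi_{\rm far}\|^2\le CE,\qquad\|\rho\|^2\le CbE/L.$$

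By the definition of $G$, we have $\rho=\Gamma D(\xi_0-u)$ for some $u\in\operatorname{span}\{u_1,\dots,u_T\}$. Split $\Gamma=[\Gamma_0,\Gamma_1]$ at the common block, and write $\xi_0-u=(w_0,\ \xi_{\rm far}+w_1)$. Then

$$\rho=\Gamma_0w_0+L^{-1/2}\Gamma_1(\xi_{\rm far}+w_1). \tag{4.3}$$

The vector $w_1$ lies in the space $\mathcal W$ spanned by the near blocks and the vectors $(I-\Pi_0)u_j$. This space is independent of $\Gamma$ and has dimension at most $(2k+\frac12)b$.

Let $X$ project onto $\operatorname{range}(\Gamma_0)^\perp$, which has dimension $(2k+1)b$. With probability at least $0.999$, we have $\|\Gamma_0^+\|^2\le CL/b$ and $\|\Gamma_0^+\|_F^2\le CL$. Condition on $\Gamma_0$. By the singular value estimate and (4.1), except with probability $Ce^{-b/C}$,

$$\sigma_{\min}(X\Gamma_1|_{\mathcal W})\ge\sqrt b/C,\qquad\|X\Gamma_1\Omega\|\le C\sqrt b,\qquad\|\Gamma_0^+\Gamma_1\Omega\|+\|\Gamma_0^+\Gamma_1|_{\mathcal W}\|\le C\sqrt L.$$

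A union bound covers all $TL^{m-1}$ choices of near blocks.

Applying $X$ to (4.3) gives $\|w_1\|^2\le CE$. Applying $\Gamma_0^+$ then gives $\|w_0\|^2\le CE$. Hence $\|\xi_0-u\|^2\le CE$.

It follows that the part of $u$ on the far blocks with $\alpha\ge m$ has squared norm at most $CE$. On these blocks $u_i$ vanishes, while the other $u_j$ are nearly orthogonal and have norm at least $1/C$. The squares of their coefficients in $u$ therefore sum to at most $CE$, and

$$\|\xi_0\|^2\le CE+(u_i^T\xi_0)^2.$$

Finally, $\|\xi_l\|\le\|\xi_0\|+\sqrt{\ell\Delta}$ for every $l$, and

$$h^2+\|s\|^2\le|h^2-\|s\|^2|+2\|hs\|\le C\ell\|\xi\|^2+\|\hat c\|.$$

Thus $\|x\|^2\le C\ell^3(E+(u_i^T\xi_0)^2)$, which is (b). □

### 4.2. The Nonlinear Problem

Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Put $\varrho(\tau)=\int_0^\tau\chi$.

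Introduce variables $y_1,\dots,y_T\in\mathbb R^b$ and independent points $\bar y_i$, uniform on the sphere of radius $10$. Let

$$d_i=\|y_i-\bar y_i\|,\qquad\chi_i=\chi(d_i-2),\qquad\omega_i=\chi_i\prod_{j<i}(1-\chi_j).$$

The weights $\omega_i$ select the first $i$ for which $y_i$ has not reached $\bar y_i$. For parameters $\theta$ and $M_0$, define

$$\kappa_i(x,y)=\theta^{10}\,\chi\Big(\frac{2(u_i^T\xi_0)^2}{\theta^2}-1\Big)\,\chi\Big(\frac{d_i-1}{99}\Big),$$

$$\begin{aligned}F(x,y)={}&L^2f_0(x)+\big(1-\chi(\|x\|-3)\big)\Big[\sum_i\omega_iV_i(x)-\gamma\|x\|^2+\sum_i\kappa_i(x,y)\Big]\\&+M_0\Big[\varrho(\|x\|-1)+L^6\varrho\Big(\frac{\|x\|}{L^2}-1\Big)+\sum_i\Big(\chi\Big(\frac{d_i-1}3\Big)+\varrho(\|y_i\|-20)\Big)\Big].\end{aligned}$$

The term $\kappa_i$ points toward $\bar y_i$ once the direction $u_i$ has been found. Our instance, started at the origin, is

$$f(x,y)=\frac{F(L^2x,L^2y)}{ML^6},\qquad c(x,y)=\frac{\hat c(x)}M. \tag{4.4}$$

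Here $M_0$ is a large constant multiple of $J$, and $M$ is a large constant multiple of $M_0$. We then set $\rho_0=\gamma/(100\Lambda M)$ and $\theta=\rho_0\sqrt\gamma/10$.

**Lemma 4.3.** *On the event of Lemma 4.2, problem (4.4) satisfies Assumption 3.1. There is an absolute constant $C_*$ such that, if $L^6\epsilon^{3/2}\le J^{-C_*}/C$, then every $\epsilon$-minimizer has $d_i\le3$ for all $i$ in the variables of $F$.*

*Proof.* We first bound derivatives up to order three for $\|x\|\le4$. At most $C\theta^{-2}$ of the $\kappa_i$ are nonzero, so their sum and its derivatives are at most $C\theta^5\le\the\theta^4$.

The sum $\sum_i\omega_iV_i$ is multilinear in the $\chi_j$. Put $r_j=\sum_{l\le j}\chi_l$. A mixed partial derivative with respect to $\chi_j$, $j\in\mathcal I$, where $|\mathcal I|\le3$, is bounded by $CJ\prod_{j\in\mathcal I}e^{-r_j/3}$. The same holds after differentiation in $x$. Since $\chi'^2\le C\chi$,

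$$\sum_je^{-2r_j/3}\|\nabla\chi_j\|^2\le C\sum_je^{-2r_j/3}\chi_j\le C.$$

The $\chi_j$ depend on disjoint variables. The chain rule and the Cauchy–Schwarz inequality therefore bound the derivatives of $\sum_i\omega_iV_i$ by $CJ$.

Hence the second and third derivatives of $F$ are at most $ML^2$ and $M$, respectively, and its second derivative in $y$ is at most $M$. The function $\Phi=F+L^2\|\hat c\|$ satisfies $\Phi(0)=M_0T$ and $\Phi\ge-1$. On its initial level set, $\|x\|\le4L^2$ and $\|\nabla F\|\le ML^4$. These bounds give Assumption 3.1. Its rank condition is automatic because $t=m$.

Now suppose that some $d_i>3$. It suffices to find a step $d$ that reduces $\Phi$ by more than $ML^6\epsilon^{3/2}+\Lambda M\|d\|^3$. Note that shrinking $x$ radially by a length $\tau\le\|x\|$ reduces a nonnegative function of homogeneity two by at least $\tau/\|x\|$ times its value.

1. If $\|x\|\ge3$, shrink $x$. The term $M_0\varrho(\|x\|-1)$ dominates all terms that can increase.
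2. Otherwise, if some $d_j\in[2,3]$, move $y_j$ toward $\bar y_j$. The term $M_0\chi((d_j-1)/3)$ dominates.

In the remaining cases, let $i$ be the first index with $d_i>3$. Then $\omega_i=1$, and the other weights vanish.

3. If $d_i>50$, move $y_i$ toward $\bar y_i$. The term $\varrho(\|y_i\|-20)$ decreases at rate at least $\frac12$, and no term increases to first order.
4. If $d_i\le50$ and $|u_i^T\xi_0|\ge\theta$, the same move reduces $\kappa_i$ at rate at least $\theta^{10}/C$. Again no term increases to first order.
5. If $|u_i^T\xi_0|<\theta\le\sqrt\gamma\|x\|$, then $E_i(x)-\gamma\|x\|^2\ge\gamma\|x\|^2$ by Lemma 4.2(b). Shrinking $x$ reduces $\Phi$ at rate at least $\sqrt\gamma\,\theta-\theta^4$.
6. If $\sqrt\gamma\|x\|<\theta$, then $\|x\|<\rho_0/10$. Replace $x$ by $\rho_0x_i$. By Lemma 4.2(a), $\Phi$ falls by at least $\gamma\rho_0^2/3$, whereas $\Lambda M\|d\|^3\le\gamma\rho_0^2/50$.

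In cases 1–5 the rate is at least $\varsigma=\theta^{10}/C$. A step of length $\varsigma/(4\Lambda M)$ then gains at least $\varsigma^2/(8\Lambda M)$ after the cubic term is subtracted. Since $M\le CJ$ and $\gamma^{-1}\le CJ$, the result follows. □

### 4.3. The Cost of Each Stage

The next lemma expresses why one sequence of products cannot make progress on many labels at once.

**Lemma 4.4.** *Let $T_0$ and $T_{\alpha j}$ be strictly lower triangular, with $T_0T_0^T+\sum T_{\alpha j}T_{\alpha j}^T\preceq I$. Let $\beta_0,\beta_1>0$ satisfy $\beta_0^2+(k-\frac12)\beta_1^2\le1$. Then there are matrices $K_a$ such that*

$$\sum_a\|e_l^TK_a\|^2\le C\beta_1^2\quad\text{for every } l,$$

*and $\|K_a\|\le\frac12$ implies*

$$\Big\|\Big(I-\beta_0T_0-\beta_1\sum_\alpha T_{\alpha a_\alpha}\Big)^{-1}\Big\|\le C\beta_1^{-2}. \tag{4.5}$$

*Row $l$ of $K_a$ depends only on the leading $l\times l$ blocks of the given matrices.*

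*Proof.* Let $R_0=(I-\beta_0T_0)^{-1}$, so that $\|R_0\|\le4\beta_1^{-2}$, and let $Y_{\alpha j}=\beta_1R_0T_{\alpha j}$. We use the identities

$$(I-\beta_0T_0)(I-\beta_0T_0)^T-(1-\beta_0^2)(I-T_0T_0^T)=(\beta_0I-T_0)(\beta_0I-T_0)^T,$$

$$R_0(I-\beta_0^2T_0T_0^T)R_0^T=R_0+R_0^T-I.$$

Since $R_0$ has unit diagonal, they give, respectively,

$$\sum Y_{\alpha j}Y_{\alpha j}^T\preceq\frac{I}{k-1/2},\qquad\sum\|e_l^TY_{\alpha j}\|^2\le\beta_1^2. \tag{4.6}$$

Fix $a$ and write $Y_\alpha=Y_{\alpha a_\alpha}$. For $\mathcal I\subset\{1,\dots,k\}$, let $R_{\mathcal I}=(I-\sum_{\alpha\in\mathcal I}Y_\alpha)^{-1}$, and let $R_*$ correspond to the full set. For a proper subset, (4.6) bounds the norm of the sum by $\sqrt{(k-1)/(k-1/2)}$, so $\|R_{\mathcal I}\|\le C$.

Start from $\mathcal I=\emptyset$ in the identity

$$R_*=R_{\mathcal I}+R_{\mathcal I}\sum_{\alpha\notin\mathcal I}Y_\alpha R_*.$$

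In the term indexed by $\alpha$, substitute the same identity for $\mathcal I\cup\{\alpha\}$, and continue while this set is proper. The result is $R_*=X_a+K_aR_*$, where $\|X_a\|\le C$ and

$$K_a=\sum Y_{\alpha_1}R_{\{\alpha_1\}}Y_{\alpha_2}R_{\{\alpha_1,\alpha_2\}}\cdots Y_{\alpha_k},$$

the sum being over permutations.

For each permutation, sum the squared norm of row $l$ over $a_{\alpha_k}$, then over $a_{\alpha_{k-1}}$, and so on. Use the first bound in (4.6) at each step but the last, and the second bound at the last. This proves the row estimate. The inverse in (4.5) is $R_*R_0$, which proves the implication. □

**Lemma 4.5.** *Fix $0\prec S_0\preceq I$ with $\operatorname{rank}(I-S_0)\le T$. Let $a$ be a uniform label, let $\zeta$ be standard Gaussian in $\mathcal E_a$, and put $v=L^2S_0\zeta/\sqrt{Lb}$. Let $H$ be Wishart with $p$ degrees of freedom and covariance $(I+vv^T)^{-1}$.*

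*Suppose a deterministic procedure adaptively multiplies $H$ by orthonormal vectors $Z=[z_1,\dots,z_N]$. It is told the pointer after $N_1\le L^{m+7}$ products, and then makes $N_2=N-N_1\le L^m/C$ more. If this constant $C$ is large enough, then $\|Z^TS_0\zeta\|\le L^{O(1)}$ with probability at least $0.95$.*

*Proof.* We compare with the *null* distribution, under which $H$ has covariance $I$ and is independent of $(a,\zeta)$.

*The likelihood ratio.* Put $H_0=H$ and

$$w_l=\frac{H_{l-1}z_l}{\sqrt{H_{l-1}[z_l]}},\qquad H_l=H_{l-1}-w_lw_l^T,\qquad P_l=I-\sum_{j\le l}z_jz_j^T.$$

The matrix $W=[w_1,\dots,w_N]$ determines the responses. Under the null distribution, Bartlett's decomposition applies adaptively, as in [7]. That is, $H_l$ is conditionally Wishart with $p-l$ degrees of freedom and covariance $P_l$, and

$$w_l=\varkappa_lz_l+P_lg_l.$$

Here $\varkappa_l^2$ is chi-squared with $p-l+1$ degrees of freedom, $g_l$ is standard Gaussian, and these are independent of each other and of the past. To see this, write $H_{l-1}=G'^TG'$ and rotate the rows of $G'$ so that $G'z_l$ lies along the first axis. The rotation is independent of $G'P_l$.

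Given $v$, the density of $H$ relative to the null distribution is $(1+\|v\|^2)^{p/2}e^{-H[v]/2}$. Its conditional expectation given the responses is

$$\mathcal L=(1+\|v\|^2)^{p/2}\big(1+\|v\|^2-\|Z^Tv\|^2\big)^{-(p-N)/2}e^{-\|W^Tv\|^2/2}.$$

Consequently,

$$2\log\mathcal L\ge N\log(1+\|v\|^2)+\frac{(p-N)\|Z^Tv\|^2}{1+\|v\|^2}-\|W^Tv\|^2. \tag{4.7}$$

*A typical null run.* Let $\tilde Z=S_0Z$ and $\Xi=[g_1,\dots,g_N]$. Let $\nu$ range over all blocks, of sizes $n_\nu$. By second moment bounds, the following hold with null probability at least $0.99$:

$$\begin{gathered}\|S_0W-\sqrt p\,\tilde Z-\Xi\|_F\le L^{O(1)},\qquad\|\Xi^T\Pi_\nu\Xi/n_\nu-I\|\le L^{O(1)}b^{-1/2},\\|\tilde z_l^T\Pi_\nu g_j|\le L^{O(1)}\quad(j\ge l).\end{gathered} \tag{4.8}$$

Let $T_\nu$ be the strictly lower triangular part of $-(1-b^{-1/4})\tilde Z^T\Pi_\nu\Xi/\sqrt{n_\nu}$. On the event (4.8), we have $\sum_\nu T_\nu T_\nu^T\preceq I$, because $\|\tilde Z\|\le1$. Put

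$$B=L^4,\qquad\varsigma=\sqrt{1+1/L},\qquad\lambda=\frac{B\varsigma}{1+B},\qquad\beta_0^2=\lambda^2\Big(1-\frac{2k}L\Big),\qquad\beta_1^2=\frac{2\lambda^2}L.$$

Then $\beta_0^2+(k-\frac12)\beta_1^2=\lambda^2(1-1/L)<1$, so Lemma 4.4 applies.

Under the null distribution, the first $N_1$ rows of the $T_\nu$ are independent of the whole label. The remaining rows are independent of its first $m-1$ entries. Hence

$$\mathbb E\big[\|K_a\|_F^2;\ (4.8)\big]\le\frac C{L^m}\Big(\frac{N_1}{J^r}+N_2\Big).$$

By Markov's inequality, (4.8) and (4.5) hold together with null probability at least $0.98$. Fix such a label and run.

*Integration over $\zeta$.* Project $\Xi/\sqrt{Lb}$ onto $\mathcal E_a$, and let $Q$ be the orthonormal polar factor of the result, from which it differs negligibly. Then $I+\lambda\tilde Z^TQ$ differs negligibly from the unit triangular matrix inverted in (4.5). Define an operator on $\mathcal E_a$ by

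$$X=I-QQ^T+\sqrt{1+B}\,Q(Q+\lambda\tilde Z)^T.$$

It is block triangular with respect to $\operatorname{range}(Q)$ and its complement. Therefore $\|X^{-1}\|\le L^{O(1)}$, the rank of $X^{-1}-I$ is at most $N$, and $\det X=(1+B)^{N/2}(1+o(1))$. Expanding the square also gives

$$\|X\zeta\|^2-\|\zeta\|^2=B\|(Q+\varsigma\tilde Z)^T\zeta\|^2-\frac{B\varsigma^2}{1+B}\|\tilde Z^T\zeta\|^2. \tag{4.9}$$

Substitute $\zeta=X^{-1}\zeta'$, with $\zeta'$ standard Gaussian in $\mathcal E_a$. By second moment bounds and (4.8), there is an event of probability at least $0.99$ on which $\|\tilde Z^T\zeta\|$ and $\|Q^T\zeta\|$ are at most $L^{O(1)}$, while

$$\|v\|^2-B\qquad\text{and}\qquad W^Tv-\sqrt B\,(Q+\varsigma\tilde Z)^T\zeta$$

are negligible. On this event, (4.7) and (4.9) show that the transformed integrand satisfies

$$\frac{\mathcal L\,\exp\big(\frac12\|X\zeta\|^2-\frac12\|\zeta\|^2\big)}{\det X}\ge1-o(1).$$

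The required probability is thus at least $0.98\cdot0.99\cdot(1-o(1))$. □

*Proof of Theorem 4.1.* It suffices to consider a deterministic algorithm on the random instance (4.4). Count its output as a query. Let $N_0=\lfloor L^m/(3C)\rfloor$, with $C$ from Lemma 4.5, and allow at most $TN_0/2$ queries.

Let $\tau_i$ be the index of the first query at which $d_j\le3$ for all $j<i$, with $\tau_i=\infty$ if there is none. Call stage $i$ *short* if $\tau_{i+1}<\infty$ and $\tau_{i+1}-\tau_i<N_0$. We show that each stage is short with probability at most $0.1$.

Condition on $(a^j,\zeta_j,\bar y_j)$ for $j\ne i$, and put $S_0=(I+\sum_{j\ne i}v_jv_j^T)^{-1/2}$. Then $H=S_0^{-1}G^TGS_0^{-1}$ has the distribution in Lemma 4.5.

Modify $F$ by deleting $\kappa_i$ and replacing both $\chi_i$ and $\chi((d_i-1)/3)$ by one. The modified function does not involve $\bar y_i$, and it involves $\zeta_i$ only through $G$. Apart from $G$, it uses $a^i$ only through the pointer, which is not needed before query $\tau_i$.

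Run the algorithm on the modified function up to query $\tau_i+N_0-1$, or until it stops. Each query can be answered with two products with $H$. We add a third, with the vector $S_0^{-1}D^{-1}\xi_0$. After orthogonalization and padding with dummy products, this is a procedure covered by Lemma 4.5.

With probability tending to one, $\|S_0^{-1}\|\le L^{O(1)}$ and $\|D^{-1}\zeta_i\|\ge\sqrt b$. Thus, with probability at least $0.95-o(1)$, every query of the modified run with $\|x\|\le4$ satisfies

$$|u_i^T\xi_0|=\frac{|(S_0\zeta_i)^TS_0^{-1}D^{-1}\xi_0|}{\|D^{-1}\zeta_i\|}\le L^{O(1)}b^{-1/2}<\frac\theta2.$$

The modified run is independent of $\bar y_i$. All its queries therefore have $d_i>4$, except with probability $L^{O(1)}e^{-b/C}$.

When both events occur, the modified and original functions give identical responses throughout this run, and stage $i$ is not short. This proves the claim.

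If $\tau_{T+1}$ is finite, then more than half the stages are short. By Markov's inequality, this has probability at most $0.2$. By Lemmas 4.2 and 4.3, the algorithm consequently succeeds with probability less than $\frac14$, conditional on the event of Lemma 4.2, provided $L^6\epsilon^{3/2}\le J^{-C_*}/C$.

Take the largest such $L$. Since $C_*$ is absolute and $J\le2L^{(m+20)/r}$, we can choose $r$ so that $TN_0/2>\epsilon^{-(6+m)/4+\eta}+1$ for all small $\epsilon$. The dimension is polynomial in $L$, because $\ell=O(\log L)$ and $b$ is a fixed power of $L$. □

## 5. Conclusion

We have shown that the rank deficiency of the Jacobian determines the exponent in the cost of matrix-free local minimization of the $\ell_2$ penalty function. Under Assumption 3.1, the optimal exponent is $(6+m)/4$ for each fixed $m\ge1$. The exponent grows without bound in $m$, so the rank assumption cannot be dropped from any query bound that is polynomial in $1/\epsilon$ and $\log n$.

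The analysis keeps the penalty parameter fixed, assumes exact arithmetic, and does not optimize the dependence on $m$ and $\sigma$. The two bounds agree in the exponent, but we have not matched them up to logarithmic factors. We have also not tested Algorithm SLM numerically. In practice one could run an inexact Newton method such as that of [12] while it reduces $\phi$ sufficiently, and compute the step of §2 only when it stalls.
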